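# A Short Proof for Principal-Agent Reward Shaping in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal can steer a self-interested agent in a Markov decision process (MDP) by adding bonuses to his rewards. Ben-Porat, Mansour, Moshkovitz and Taitler showed that on stochastic trees she can match, in polynomial time, the best utility attainable with a given budget, provided she may overspend slightly. We give a short, self-contained proof of this theorem. Their analysis of minimal implementations is replaced by one identity, obtained by adding up the agent's Bellman equations without probability weights. What remains is a knapsack recursion. The same argument proves their theorem on deterministic processes, which previously had its own algorithm and analysis. Both runtime bounds improve.

## 1 Introduction

A party who delegates decisions often has to pay to have them made her way. A delivery platform, for instance, may want a courier to serve an unprofitable neighborhood. It can pay him when he turns toward that neighborhood, or promise a prize further down the road. Since the courier plans ahead, a single prize influences many earlier decisions, and it is not obvious where money is best placed.

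Ben-Porat, Mansour, Moshkovitz and Taitler [1] study this question as a Stackelberg game over an MDP. Principal (she) distributes a budget $B$ over state-action pairs. Agent (he) then chooses a policy that maximizes his own reward plus the bonus. Principal's best attainable utility, $V^P_\star$, is NP-hard to compute even on trees. The main theorem of [1] says that on trees a little extra budget makes it possible to attain $V^P_\star$ efficiently.

**Our Contribution.** We give a simpler proof of that theorem, in a somewhat stronger form.

**Theorem 1** (Informal statement of Theorem 3). *On a stochastic tree with $B>0$, and for any $\alpha\in(0,1]$, one can compute in time $O(|A||S|^3/\alpha^2)$ a bonus of total size at most $(1+\alpha)B$ under which every best response of Agent gives Principal at least $V^P_\star$.*

The bound in [1, Theorem 4] is $O(k|A||S|^4/\alpha^3)$ for $k$-ary trees.

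The difficulty is to show that no placement of bonuses is cheaper than reimbursing Agent on the spot for each action he dislikes. The original argument does this through *minimal implementations*. It establishes their existence (Lemma 2 there), treats a deviation at one state (Lemma 5), combines deviations by a comparison argument (Corollary 2 and Proposition 2), and derives an indifference property (Observation 1).

We use none of these steps. Bonuses cannot hurt Agent, so his surplus is nonnegative at every state he reaches. Adding the Bellman equations for this surplus, each with weight one, expresses the bonuses along his policy minus the reimbursements as a nonnegative combination of surpluses. This is the entire lower bound (Lemma 1).

The sum only requires that the states reached by *one policy* form a tree. A path is a tree, so the second result of [1] follows from the same proof, without the Pareto frontiers used there.

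**Theorem 2** (Informal statement of Theorem 4). *On an acyclic deterministic process with horizon $H$, the same algorithm secures $V^P_\star$ with budget $B+H\varepsilon$ in time $O(|S||A|(1+H/\varepsilon))$. If Agent's rewards are multiples of $\varepsilon$ and ties favor Principal, budget $B$ suffices.*

Compared with [1, Theorem 5 and Corollary 1], this removes an additive utility loss of $H\varepsilon$ and a logarithmic factor in the runtime.

### 1.1 Related Work

The closest work is [1], which builds on the policy teaching model of Zhang and Parkes [11]. We know of no other proof of its two theorems. We keep from [1] the idea of paying advantage gaps and the bottom-up budget recursion. Our geometric tie-breaking premium adapts its Appendix A.2. What we add is the direct lower bound and the common treatment of both classes of instances.

The other tools are standard. Observation 1 below is potential-based shaping in the sense of Ng, Harada and Russell [6], and a form of the performance difference lemma of Kakade and Langford [4]. Savas et al. [8] use advantage gaps as incentives under the name *cost of control*. Nonnegativity of Agent's surplus is a participation constraint of the kind studied by Zhang, Cheng and Conitzer [10].

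Recursions over an integer budget are classical for tree knapsack [3] and constrained shortest paths [2]. Khonji [5] uses related recursions for constrained MDPs with disjoint transitions, where the costs are given and there is no agent to incentivize. Wu et al. [9] study reward design that is robust to the agent's tie-breaking.

## 2 Model

An instance consists of finite sets of states $S$ and actions $A$, a transition function $P$, an initial state $s_0$, a horizon $H$, a budget $B\ge0$, and rewards $R^A,R^P:S\times A\to[0,1]$ for Agent and Principal. The actions available at $s$ form the set $A(s)$, and $s$ is *terminal* if there are none. Let $Child(s,a)=\{t:P(s,a,t)>0\}$.

The *layout* has an edge from $s$ to every state of every $Child(s,a)$. Until Subsection 4.1, the layout is acyclic, all states are reachable from $s_0$, and all paths have length at most $H$. The depth $d(s)$ is the length of a longest path from $s_0$ to $s$, so it increases along every edge. We consider two classes.

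- In a *stochastic tree*, every state other than $s_0$ has exactly one parent. Several actions of the parent may lead to it. (If leaves carry a final rewarded action, give each of them a terminal child. This does not affect our bounds.)
- In a *deterministic decision process* (DDP), each $Child(s,a)$ is a single state.

A policy $\pi$ chooses an action at each non-terminal state. For any real reward function $R$, its value is zero at terminal states and elsewhere satisfies

$$V_s(\pi,R)=R(s,\pi(s))+\sum_t P(s,\pi(s),t)\,V_t(\pi,R).\tag{1}$$

Write $V=V_{s_0}$ and $\mathcal A(R)=\arg\max_\pi V(\pi,R)$.

We use two textbook facts [7]. First, the optimal values $u(s)=\max_\pi V_s(\pi,R)$ satisfy Bellman's equation $u(s)=\max_a\{R(s,a)+\sum_tP(s,a,t)u(t)\}$. Second, a policy in $\mathcal A(R)$ is optimal from every state it reaches with positive probability. The second follows from the first: if $V_s(\pi,R)=u(s)$, then (1) forces $V_t(\pi,R)=u(t)$ for all $t\in Child(s,\pi(s))$.

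### 2.1 Principal's Optimization Problem

A *bonus* is a function $R^B\ge0$ on state-action pairs, and its size is $\|R^B\|=\sum_{s,a}R^B(s,a)$. Its *best responses* are the policies in $\mathcal A(R^A+R^B)$. The benchmark is

$$V^P_\star=\max\big\{V(\pi,R^P):\ R^B\ge 0,\ \|R^B\|\le B,\ \pi\in\mathcal A(R^A+R^B)\big\}.$$

As in [1], the benchmark resolves ties in Principal's favor. Runtimes count arithmetic operations, with $P$ given by its nonzero entries.

### 2.2 Warmup Examples

**Example 1.** At $s_0$, Agent can *quit* for a reward of $1$, or *go* for a reward of $0$. Going leads with probability $p$ to a state $t$, whose only action has reward $0$. All other transitions end the process. Bonuses of $x$ on *go* and $y$ at $t$ persuade him only if $x+py\ge1$. Paying later therefore saves nothing.

**Example 2.** Now let $s_0$ lead to $s_1$ or $s_2$ at random. Each offers the same choice between *quit* and *go*, and going leads with certainty to a *common* state $t$ as above. Reimbursing Agent at both $s_1$ and $s_2$ costs $2$, yet a bonus of $1$ at $t$ makes going optimal at both. Paying later can thus help in a general acyclic MDP, and any proof that it does not help must use the layout.

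### 2.3 Implementable Policies

Let $v(s)=\max_\pi V_s(\pi,R^A)$, and define the *gap* of an action by

$$\Delta(s,a)=v(s)-R^A(s,a)-\sum_tP(s,a,t)\,v(t).$$

By Bellman's equation, gaps are nonnegative and every non-terminal state has an action of gap zero. The gaps capture all of Agent's preferences.

**Observation 1.** *For every bonus $R^B$, policy $\pi$ and state $s$,*
$$V_s(\pi,R^A+R^B)=v(s)+V_s(\pi,R^B-\Delta).$$

Let $T_s(\pi)$ be the set of non-terminal states that $\pi$ visits with positive probability when started at $s$, and let $T(\pi)=T_{s_0}(\pi)$. The *price* of $\pi$ is

$$C(\pi)=\sum_{s\in T(\pi)}\Delta(s,\pi(s)).$$

Principal cannot induce a policy for less than its price.

**Lemma 1.** *In a stochastic tree or an acyclic DDP, if $\pi$ is a best response to a bonus $R^B$, then $C(\pi)\le\|R^B\|$.*

Conversely, the price is enough, and a small premium removes all relevant ties. For $\eta\ge0$ define

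$$R_{\pi,\eta}(s,a)=\begin{cases}\Delta(s,a)+\eta\,2^{-d(s)}&\text{if } s\in T(\pi)\text{ and }a=\pi(s),\\0&\text{otherwise.}\end{cases}$$

**Lemma 2.** *The policy $\pi$ is a best response to $R_{\pi,0}$. If $\eta>0$, then every best response to $R_{\pi,\eta}$ agrees with $\pi$ on $T(\pi)$, and hence gives Principal $V(\pi,R^P)$.*

The three proofs appear in Appendix A.

## 3 Stochastic Trees

By Lemmas 1 and 2,

$$V^P_\star=\max\{V(\pi,R^P):C(\pi)\le B\}.$$

Agent's best response no longer appears in this problem. It is a knapsack problem with fixed costs $\Delta(s,a)$, and we solve it after rounding those costs down.

### 3.1 The Algorithm

Given $\varepsilon>0$, set

$$\delta=\varepsilon/2,\qquad K=\lfloor B/\delta\rfloor,\qquad c(s,a)=\lfloor\Delta(s,a)/\delta\rfloor .$$

The *charge* of $\pi$ from $s$ is $c_s(\pi)=\sum_{t\in T_s(\pi)}c(t,\pi(t))$. All tables below are indexed by $b\in\{0,\dots,K\}$.

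> **Algorithm 1**
>
> 1. Compute $v$, $\Delta$ and $c$ by backward induction. Set $U(s,\cdot)=0$ for terminal $s$.
> 2. For each non-terminal $s$, in order of decreasing depth:
>    - (a) For each $a\in A(s)$, set $F_a(b)=R^P(s,a)$ if $b\ge c(s,a)$, and $F_a(b)=-\infty$ otherwise.
>    - (b) For each $a\in A(s)$ and each $t\in Child(s,a)$ in turn, replace the table $F_a$ by
>      $$b\mapsto\max_{0\le j\le b}\{F_a(b-j)+P(s,a,t)\,U(t,j)\}.$$
>    - (c) Set $U(s,b)=\max_{a\in A(s)}F_a(b)$.
> 3. Starting from $(s_0,K)$, follow the stored maximizers to obtain a policy $\pi$. At $(s,b)$ they specify the action $\pi(s)$ and a budget for each of its children. Complete $\pi$ arbitrarily at unvisited states.
> 4. Return $R_{\pi,\delta}$.

Step 2(a) pays for the action at $s$. Step 2(b) shares the remaining budget among its children, one child at a time. Step 2(c) selects the best action.

**Lemma 3.** *In a stochastic tree or an acyclic DDP, the policy of Step 3 maximizes $V(\pi,R^P)$ subject to $c_{s_0}(\pi)\le K$.*

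Together, the three lemmas give the main theorem. Lemma 3 and the theorem are proved in Appendix B.

**Theorem 3.** *For every stochastic tree and every $\varepsilon>0$, Algorithm 1 runs in time $O(|A||S|(1+B/\varepsilon)^2)$. Its output $\tilde R^B$ satisfies $\|\tilde R^B\|\le B+\varepsilon|S|$ and*
$$V(\sigma,R^P)\ge V^P_\star\qquad\text{for every }\sigma\in\mathcal A(R^A+\tilde R^B).$$

For $\varepsilon\le B$, the runtime is within the $O(|A||S|k(B/\varepsilon)^3)$ bound of [1, Theorem 4]. The utility guarantee needs no assumption on how Agent breaks ties. Taking $\varepsilon=\alpha B/|S|$ gives Theorem 1.

## 4 Deterministic Decision Processes with Finite Horizon

A state of a DDP may have several parents. The concern that each parent would assign it a different budget led Ben-Porat et al. to design a second algorithm. However, Step 3 follows only the chosen actions. In a DDP it traces a single path, so no state receives two budgets. Algorithm 1 therefore applies as it stands, and yields the following theorem (see Appendix C).

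**Theorem 4.** *For every acyclic DDP and every $\varepsilon>0$, Algorithm 1 with budget $\min\{B,H\}$ can be run in time $O(|S||A|(1+H/\varepsilon))$. It has the following guarantees.*

1. *Its output has size at most $B+H\varepsilon$, and every best response gives Principal at least $V^P_\star$.*
2. *If the values of $R^A$ are multiples of $\varepsilon$, then the policy $\pi$ of Step 3 and the bonus $R_{\pi,0}$ form an optimal solution: $\|R_{\pi,0}\|\le B$, $\pi$ is a best response to $R_{\pi,0}$, and $V(\pi,R^P)=V^P_\star$.*

Part 2 relies on ties favoring Principal, as does [1]. This is unavoidable when her preferred action has gap exactly $B$.

### 4.1 Cyclic Deterministic Decision Processes

A process with cycles is handled as in [1, Section 4.2], by making one copy of each state per time step. Policies, bonuses and the benchmark then refer to this layered instance. It has $O(|S|H)$ states, so Theorem 4 holds with runtime $O(|S||A|H(1+H/\varepsilon))$.

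## 5 Discussion

Both algorithmic theorems of [1] follow from one fact: the least budget that induces a policy is the sum of its gaps. Correctness uses the tree structure of a policy in two places. In Lemma 1, the transition probabilities entering a reached state sum to at most one. In Lemma 3, the children of an action have disjoint sets of descendants. Example 2 violates both properties, and the price formula fails there. Extending the theorems to general acyclic MDPs would require accounting for bonuses that several branches share.

## A Proofs Omitted From Section 2

**Proof of Observation 1.** The difference $W_s=V_s(\pi,R^A+R^B)-v(s)$ vanishes at terminal states. Elsewhere, (1) and the definition of $\Delta$ give

$$W_s=(R^B-\Delta)(s,\pi(s))+\sum_tP(s,\pi(s),t)\,W_t.\tag{2}$$

This is the recursion that defines $V_s(\pi,R^B-\Delta)$. ∎

**Proof of Lemma 1.** Let $T=T(\pi)$, and let $W$ be as above. From every $s\in T$, the policy $\pi$ is optimal for the reward $R^A+R^B\ge R^A$, so $W_s\ge0$. Sum (2) over $s\in T$. Every successor under $\pi$ of a state in $T$ is in $T$ or is terminal, so

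$$\sum_{s\in T}R^B(s,\pi(s))-C(\pi)=\sum_{t\in T}\Big(1-\sum_{s\in T}P(s,\pi(s),t)\Big)W_t .$$

The inner sum has at most one nonzero term: in a tree $t$ has at most one parent, and in a DDP $\pi$ follows a simple path. The right side is therefore nonnegative. The left side is at most $\|R^B\|-C(\pi)$. ∎

**Proof of Lemma 2.** By Observation 1, the best responses are the optimal policies for the reward $G=R_{\pi,\eta}-\Delta$. This reward equals $\eta2^{-d(s)}$ on the pairs $(s,\pi(s))$ with $s\in T(\pi)$, and is nonpositive on all other pairs. If $\eta=0$, then $G\le0$ and $V(\pi,G)=0$, so $\pi$ is optimal.

Let $\eta>0$, and suppose an optimal policy $\sigma$ disagrees with $\pi$ at some $s\in T(\pi)$. Choose such an $s$ of least depth. Then $\sigma$ reaches $s$, so it is optimal from $s$. But its reward at $s$ is nonpositive, and depth increases at each step, so

$$V_s(\sigma,G)\le\sum_{j=d(s)+1}^{H}\eta2^{-j}<\eta2^{-d(s)}\le V_s(\pi,G),$$

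a contradiction. ∎

## B Proofs Omitted From Section 3

**Proof of Lemma 3.** We show by induction, from the terminal states upward, that

$$U(s,b)=\max\{V_s(\pi,R^P):c_s(\pi)\le b\},$$

and that tracing from $(s,b)$ produces a maximizer. The feasible set is nonempty, since zero-gap actions have charge zero. The claim is trivial at terminal states.

Fix a non-terminal $s$ and an action $a$, and let $t$ range over $Child(s,a)$. The sets consisting of $t$ and its descendants exclude $s$ and are pairwise disjoint: in a tree they are distinct subtrees, and in a DDP there is only one. A policy with $\pi(s)=a$ can thus be chosen independently on these sets, and $c_s(\pi)=c(s,a)+\sum_tc_t(\pi)$. By (1) and induction, the best value among such policies of charge at most $b$ is

$$\max\Big\{R^P(s,a)+\sum_tP(s,a,t)\,U(t,b_t)\ :\ b_t\in\mathbb Z_{\ge0},\ c(s,a)+\sum_tb_t\le b\Big\},$$

where $\max\emptyset=-\infty$. Step 2(a) computes this expression with no children included, and each pass of Step 2(b) includes one more. Step 2(c) maximizes over $a$. Combining the maximizing action with the policies traced from the pairs $(t,b_t)$ gives a maximizer at $(s,b)$. ∎

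**Proof of Theorem 3.** Let $\pi$ be the policy of Step 3, and let $\pi^\star$ attain $V^P_\star$.

*Utility.* Lemma 1 gives $C(\pi^\star)\le B$. The integer $c_{s_0}(\pi^\star)$ is therefore at most $B/\delta$, and hence at most $K$. By Lemma 3, $V(\pi,R^P)\ge V^P_\star$. By Lemma 2, every best response to $R_{\pi,\delta}$ gives Principal this same utility $V(\pi,R^P)$.

*Budget.* At each state of $T(\pi)$, the rounding error and the premium are each at most $\delta$. Hence

$$\|R_{\pi,\delta}\|\le\delta\,c_{s_0}(\pi)+2\delta|T(\pi)|\le B+\varepsilon|T(\pi)|,\tag{3}$$

which is at most $B+\varepsilon|S|$.

*Runtime.* Step 2(b) takes $O((K+1)^2)$ operations for each triple $(s,a,t)$ with $P(s,a,t)>0$. There are at most $|A||S|$ such triples, because $t$ determines $s$. All other steps take $O(|A||S|(K+1))$ operations in total. ∎

*Remark.* The same lemmas give the utility guarantee for the original STAR algorithm of [1]. It uses this recursion with grid width $\varepsilon$ and capacity $\lfloor B/\varepsilon\rfloor+|S|$, and returns the gaps with no premium. By Lemma 1, $\pi^\star$ fits within that capacity whether gaps are rounded up or down. The proof of Lemma 3 is unchanged. The case $\eta=0$ of Lemma 2 then gives utility at least $V^P_\star$ under the tie-breaking convention of [1].

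## C Proofs Omitted From Section 4

**Proof of Theorem 4.** In a DDP, a policy $\sigma$ visits each state of $T(\sigma)$ with probability one, and $|T(\sigma)|\le H$. Observation 1 with $R^B=0$ gives $C(\sigma)=v(s_0)-V(\sigma,R^A)\le H$. With Lemma 1, this yields $C(\pi^\star)\le\min\{B,H\}$. The utility argument of Theorem 3 now applies verbatim, and (3) bounds the size of the bonus by $B+H\varepsilon$. This proves Part 1.

Under the hypothesis of Part 2, all values of $v$ and $\Delta$ are multiples of $\varepsilon$, and hence of $\delta$. There is no rounding error, so $\|R_{\pi,0}\|=\delta\,c_{s_0}(\pi)\le B$. By Lemma 2, $\pi$ is a best response to $R_{\pi,0}$. The pair is thus feasible and has utility at least $V^P_\star$, so it is optimal.

Finally, each action has a single child $t$, and $U(t,\cdot)$ is nondecreasing. Step 2(b) therefore reduces to $F_a(b)=R^P(s,a)+U(t,b-c(s,a))$ for $b\ge c(s,a)$. The total runtime is $O(|S||A|(K+1))$, where $K\le2H/\varepsilon$. ∎
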